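# Tail Balancing Scores: How Many Parameters Remove Confounding at Extreme Treatments, and How Far Beyond the Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bodik (2024) proposed to study the dose–response function at extreme doses by replacing the confounders with the three generalized Pareto parameters of the treatment's conditional tail. We determine how far this reduction can be improved. We judge a score by the worst-case population bias that remains after adjusting for it, assuming unconfoundedness, a common right endpoint and a domain-of-attraction condition for densities.

At doses typical of threshold exceedances, two conditional quantiles always suffice. One suffices if the shape parameter is nonzero, or if the model is tame (o-minimally definable, as standard parametric families are). In an explicit example, no scalar score of bounded complexity suffices.

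For more extreme doses we prove an exact integral test. Let the threshold have exceedance probability $e^{-L}$ and the dose about $e^{-L-h(L)}$, with $h$ tame, and let $m\ge2$. If $\int^\infty h(L)^{-m/(m-1)}dL=\infty$, then $m$ conditional quantiles remove the bias as $L\to\infty$ in every tame model, after an arbitrarily small part of the population is trimmed. If the integral converges, there is a tame model with $m+1$ confounders in which no $m$-dimensional score of bounded complexity does so. Thus three parameters reach $h=(L\log L)^{2/3}$ and can fail at $h=L^{2/3}\log L$.

**Keywords:** causal inference, extreme value theory, balancing score, dimension reduction, o-minimality

## 1 Introduction

Adjustment for confounders is much easier when they can be replaced by a few numbers. For a binary treatment one number is enough (Rosenbaum and Rubin, 1983). For a continuous treatment, the generalized propensity score balances one dose at a time (Hirano and Imbens, 2004). A low-dimensional score that serves all doses requires a structural assumption (Imai and van Dyk, 2004; Choi et al., 2026).

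Bodik (2024) observed that extreme value theory supplies such a structure for large doses. Above a high threshold, the law of the treatment $T$ given the confounders $X$ is close to a generalized Pareto distribution (GPD) with three parameters $\theta(X)$. His Lemma 2 asserts that

$$\mathbb E[Y\mid T=t,\theta(X)=s]\sim\mathbb E[Y(t)\mid\theta(X)=s]\tag{1}$$

as $t$ tends to the right endpoint. The statement does not specify how the dose is related to the threshold. This matters when the aim is to assess, say, a rainfall heavier than any on record.

In this paper we ask whether three is the right number, and how far beyond the threshold a given number of parameters remains adequate. Under the assumptions of Section 2, the answers are as follows.

1. Among threshold exceedances, the right number is two. It drops to one for a nonzero shape parameter and for all tame models, where the threshold itself is a balancing score in the limit (Theorem 1).
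2. For tame models, after trimming, the reach of $m$ parameters is decided by an integral test. Conditional quantiles attain it (Theorem 2 and Corollary 1).
3. If the threshold stays fixed, (1) can fail even for an outcome that is linear in the dose (Proposition 1).

The lower bounds apply to all scores of bounded complexity, as defined in Section 2.3. All results concern the true scores and involve no estimation error.

Work on causality in extremes has studied extreme outcome quantiles (Zhang, 2018; Deuber et al., 2024) and the use of extremes against hidden confounding (Bodik and Thams, 2026). The accuracy and range of tail approximations have been studied by Smith (1987), de Valk (2016), Albert et al. (2020) and Buriticá and Engelke (2024). Those results compare a distribution with a parametric approximation. Balance only requires that units with the same score resemble each other, which is why fewer parameters can suffice. Our measure of imbalance at a given dose appears for binary treatments in Clivio et al. (2022). We know of no earlier bound on the dimension of a tail balancing score other than Bodik's.

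Section 2 sets up the problem, Section 3 states the results, and Section 4 illustrates them. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

## 2 Problem statement, notation and preliminaries

Let $X\in\mathcal X\subseteq\mathbb R^d$, let $T$ have conditional density $p(t\mid x)$, and let $Y=Y(T)$, where $Y(t)$ are the potential outcomes. Put $\mu_x(t)=\mathbb E[Y(t)\mid X=x]$. A subscript $t$ denotes a partial derivative. We write $f\asymp g$ when $f/g$ lies between two positive constants.

### 2.1 Assumptions and the bias of a score

**Assumption 1 (Unconfoundedness).** $\mathbb E[Y\mid T=t,X=x]=\mu_x(t)$.

**Assumption 2 (Common endpoint).** There are $t_0<\tau_R\le\infty$ such that, for every $x$, the density $p(\cdot\mid x)$ is positive and continuous on $(t_0,\tau_R)$ and vanishes beyond $\tau_R$.

Bodik (2024) also assumes a common endpoint, and uses an asymptotic form of Assumption 1. The exact form isolates the error due to dimension reduction.

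An *$m$-dimensional score* is a measurable map $S:\mathcal X\to\mathbb R^m$. Write $p(t\mid s)=\mathbb E[p(t\mid X)\mid S=s]$ and $R=p(t\mid X)/p(t\mid s)$. Bayes' formula gives

$$\mathbb E[Y\mid T=t,S=s]-\mathbb E[Y(t)\mid S=s]=\mathbb E[\mu_X(t)(R-1)\mid S=s].$$

The largest absolute value of this bias over outcome models with $0\le\mu_x(t)\le1$ is

$$B_S(t,s)=\tfrac12\mathbb E\big[|R-1|\mid S=s\big]=\mathbb E\big[(1-R)_+\mid S=s\big].$$

We set $B_S=1$ if $p(t\mid s)\in\{0,\infty\}$. If $\mu_x(t)/t\in[a,b]$ with $a>0$, the relative error in (1), with $S$ in place of $\theta$, is at most $(b/a-1)B_S(t,s)$.

### 2.2 Extreme value theory

Let $H(t,x)=-\log P(T>t\mid X=x)$ and $Q(L,x)=\inf\{t:H(t,x)\ge L\}$. The threshold $\tau(x)=Q(L,x)$ is the conditional quantile of order $1-e^{-L}$.

**Assumption 3 (Domain of attraction).** For every $x$ there is $\gamma(x)\in\mathbb R$ such that, for all $z$,

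$$\partial_LQ(L+z,x)/\partial_LQ(L,x)\to e^{\gamma(x)z}\qquad\text{as }L\to\infty.$$

This is the density version of the max-domain-of-attraction condition. It follows from the von Mises condition $\partial_t(1/H_t)\to\gamma(x)$. Our scores are the *quantile scores*

$$S_m(x)=(Q_0,\dots,Q_{m-1}),\qquad Q_j=Q(L+j\log2,\,x).$$

Thus $S_1=\tau$. At a finite threshold we define $\theta=(\tau,\sigma,\gamma)$ as in Pickands (1975), by matching the GPD to $Q_0,Q_1,Q_2$. Adjusting for $\theta$ is then the same as adjusting for $S_3$.

**Definition 1.** Let $Z$ be standard exponential and independent of $X$. The *bias at depth* $h\ge1$ is

$$\Delta(S;L,h)=\mathbb E\,B_S\big(Q(L+hZ,X),\,S(X)\big).$$

For $h=1$ this equals $\mathbb E[B_S(T,S)\mid T>\tau(X)]$, the average over exceedances. For general $h$, each unit is examined at a dose with exceedance probability $e^{-L-hZ}$. A smooth increasing change of the dose scale leaves $\Delta$ unchanged.

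### 2.3 Tame models and scores

A set or function is *tame* if it is definable in the Pfaffian closure of $\mathbb R_{\rm an}$, an o-minimal structure (Speissegger, 1999). Polynomials, $\exp$, $\log$ and analytic functions on compact boxes are tame. Tameness is preserved by composition, inversion and definition by finitely many tame cases. It excludes endless oscillation. Appendix B lists the properties we use.

A *tame model* satisfies Assumptions 1–3, has $\mathcal X$ open and $X$ absolutely continuous, and has $p$ tame on $(t_0,\tau_R)\times\mathcal X$. Examples are the normal, lognormal, gamma, Weibull, Student and beta families, with parameters that are tame functions of $x$ ranging over compact parameter sets.

A *tame family of scores* is a family $\mathcal S=\{S_\lambda:\lambda\in\mathbb R^k\}$ with $S_\lambda(x)$ tame in $(\lambda,x)$. This is what we mean by bounded complexity. Splines with a fixed degree and number of knots, and ReLU or logistic networks of a fixed size, form tame families. The coefficients $\lambda$ are unbounded and may be chosen with full knowledge of the model, $L$ and $h$. Lower bounds need some such restriction, since a measurable injection $\mathbb R^d\to\mathbb R$ has zero bias.

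A *trimming set* is a finite union $K\subset\mathcal X$ of nondegenerate compact boxes with $P(X\in K)>0$. We write $\Delta_K$ for the bias in the subpopulation $\{X\in K\}$.

## 3 Tail balancing scores

### 3.1 Adjusting for fewer than three parameters

**Theorem 1.** *Let Assumptions 1–3 hold and let $L\to\infty$.*

*(a) $\Delta(S_2;L,1)\to0$.*

*(b) $\Delta(S_1;L,1)\to0$ if $\gamma(X)\ne0$ almost surely, or if the model is tame.*

*(c) Let $X$ be uniform on the disc $\{|x|<1/4\}\subset\mathbb R^2$, and let*

$$H(t,x)=t\,(1+x_1\cos\log t+x_2\sin\log t),\qquad t>0.\tag{2}$$

*Then Assumptions 2 and 3 hold, and for every tame family $\mathcal S$ of scalar scores,*

$$\liminf_{L\to\infty}\ \inf_{S\in\mathcal S}\Delta(S;L,1)>0.$$

Part (c) covers $S_1$, because in (2) the thresholds lie in a tame family with parameters $(L,\cos\log L,\sin\log L)$.

The shape parameter is redundant because it can be read off the size of the scale: $L^{-1}\log(Q_1-Q_0)\to\gamma$. A relation of this kind underlies the estimator of de Haan and Resnick (1980).

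The tame case of (b) has a different cause. Outside a null set of covariate values, two tails of a tame family that meet far out must be nearly tangent there. This is the content of Lemma B.3, which also drives the next result.

### 3.2 Doses far beyond the threshold

**Theorem 2.** *Let $g$ be a positive tame function.*

*(a) Suppose $\int^\infty dL/g(L)=\infty$ and $m\ge1$. For every tame model and every $\varepsilon>0$, there are a trimming set $K$ with $P(X\in K)>1-\varepsilon$ and a function $\eta(L)\to0$ such that*

$$\Delta_K(S_m;L,h)\le\eta(L)\,\frac{h^m}{g(L)^{m-1}}$$

*for all large $L$ and all $h\ge1$.*

*(b) Suppose $\int^\infty dL/g(L)<\infty$ and $m\ge2$. There is a tame model, with $X$ uniform on $(0,1)^{m+1}$, with the following property. For every tame family $\mathcal S$ of $m$-dimensional scores and every trimming set $K$, or $K=\mathcal X$, there is $c>0$ such that*

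$$\inf_{S\in\mathcal S}\Delta_K(S;L,h)\ge c\,\min\Big\{1,\frac{h^m}{g(L)^{m-1}}\Big\}$$

*for all large $L$ and all $h\ge1$. In this model the scores $S_m$ form a tame family.*

**Corollary 1 (Integral test).** *Let $m\ge2$, let $h(L)\ge1$ be tame, and consider*

$$\int^\infty h(L)^{-m/(m-1)}\,dL.$$

*If the integral diverges, every tame model has trimming sets $K$ of probability arbitrarily near one with $\Delta_K(S_m;L,h(L))\to0$.*

*If it converges, there is a tame model in which $\liminf_L\inf_{S\in\mathcal S}\Delta_K(S;L,h(L))>0$ for every trimming set $K$ and every tame family $\mathcal S$ of $m$-dimensional scores.*

*For $m=1$, the first conclusion holds when $h$ is bounded at infinity, and the second when $h\to\infty$.*

| Score | Depth reached in every trimmed tame model | Depth at which this dimension can fail |
|---|---|---|
| $\tau$ | any constant | any tame $h\to\infty$ |
| $S_2$ | $(L\log L)^{1/2}$ | $L^{1/2}\log L$ |
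| $\theta=(\tau,\sigma,\gamma)$ | $(L\log L)^{2/3}$ | $L^{2/3}\log L$ |
| $S_m$, $m\ge2$ | $(L\log L)^{1-1/m}$ | $L^{1-1/m}\log L$ |

The third GPD parameter is therefore unnecessary near the threshold, but it extends the range. Over tame models, no other three-dimensional score of bounded complexity extends it further.

**Remark 1.** Heavy tails do not improve the exponent $1-1/m$. For each $\gamma\in\mathbb R$ and small $\varepsilon>0$, the failure at depth $L^{1-1/m+\varepsilon}$ occurs in a tame model with $\gamma(x)\equiv\gamma$. See Appendix C.3.

**Remark 2.** The trimming in Theorem 2(a) cannot be omitted for $m\ge2$. Let $X$ be uniform on $(-1,1)$. For $x\le0$ let $T$ be standard exponential. For $x>0$ let its hazard equal $1$ up to $1/x$, fall linearly to $1/2$ over one unit, and stay there.

All units with $x\le1/(L+m)$ share one value of $S_m$. Those with $1/x\in[L+m,L+m+1]$ have probability of order $L^{-2}$. Their density at $L+z$ is of order $e^{z/2}$ times the exponential density. Hence $\liminf\Delta(S_m;L,h)\ge1/2$ whenever $h/\log L\to\infty$.

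### 3.3 A fixed threshold

**Proposition 1.** *Let $X$ be uniform on $(0,1)^d$ and let $H(t,x)=t^{d+1}+\sum_{j=1}^dx_jt^{d+1-j}$ for $t>0$. For every tame score $S$ of dimension less than $d$, there is an index $j$ such that the outcome $Y(t)=(1+X_j)t$ satisfies*

$$\mathbb E[Y\mid T=t,S=s]\sim\beta(s)\,t\qquad(t\to\infty)$$

*for almost every $s$, with $\mathbb E\beta(S)<3/2$. The true dose–response function is $3t/2$.*

Here the conditional hazards are asymptotic to $(d+1)t^d$ uniformly in $x$, and so is the marginal hazard. Thus both $T$ and $T\mid X$ lie in the Gumbel domain of attraction, as Bodik (2024) requires. Taking $d=4$ and $S=\theta$ shows that (1) fails at every fixed threshold. The reduction needs a threshold that moves with the dose.

## 4 Illustration

### 4.1 A normal example

Let $T=X_1+X_2\epsilon$, with $X$ uniform on $(0,1)\times(1,2)$ and $\epsilon$ an independent standard normal variable. Distinct values of $x$ give distinct laws, so exact balance at all doses requires all of $X$.

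The threshold is $\tau=x_1+x_2\zeta$, where $\zeta\sim\sqrt{2L}$ is a normal quantile. Two units with the same threshold satisfy $|x_2-x_2'|\le1/\zeta$. Their log-densities at $\tau+v$ differ by $O(v+(1+v^2)/\zeta)$, and the excess $v$ is of order $1/\zeta$. Hence $\Delta(S_1;L,1)=O(L^{-1/2})$, although the treatment is heteroscedastic.

### 4.2 The edge of the sample

Suppose $k$ of $n$ observations exceed the threshold, so that $L=\log(n/k)$. A dose with exceedance probability $1/n$ lies at depth $h=\log k$. In trimmed tame models, three parameters remain valid at that depth if $\log k=O((\log n)^{2/3})$.

For the common choice $k=n^a$ with $0<a<1$, the depth is proportional to $L$, and the integral in Corollary 1 converges for every $m\ge2$. No fixed number of parameters of bounded complexity then works in all tame models, even before the dose leaves the range of the data.

## 5 Conclusion and future work

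Under Assumptions 1–3, the three-parameter reduction improves to two parameters near the threshold, and to one in tame models. For trimmed tame models and scores of bounded complexity, an integral test gives the exact trade-off between dimension and depth.

Our bounds concern the level of the adjusted regression. A slope fitted over a short range of doses can magnify a small imbalance, and estimated quantiles add further error. We leave both effects for future work.

## Appendix A: Upper bounds without tameness

Let $\nu_x$ be the law of $T$ given $X=x$ and $T>\tau(x)$. Suppose the score $S$ determines $\tau$, and let $X,X'$ be conditionally independent copies given $S$. Given $S=s$, the dose $Q(L+Z,X)$ has density $e^Lp(t\mid s)$ above $\tau$. By Fubini's theorem and convexity of the total variation distance,

$$\Delta(S;L,1)=\mathbb E\,\mathrm{TV}\big(\nu_X,\mathbb E[\nu_X\mid S]\big)\le\mathbb E\,\mathrm{TV}(\nu_X,\nu_{X'}).\tag{3}$$

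Fix $x$ and put $a(L)=\partial_LQ(L,x)$. Assumption 3 says that $a\circ\log$ is regularly varying with index $\gamma=\gamma(x)$. Hence the convergence in that assumption is locally uniform, and the following hold (Bingham et al., 1987, Chapter 1):

$$\frac{\log a}{L}\to\gamma;\qquad a\sim\gamma Q\ \text{ if }\gamma>0;\qquad a\sim|\gamma|(\tau_R-Q)\ \text{ if }\gamma<0.\tag{4}$$

In particular, $\gamma>0$ forces $\tau_R=\infty$, and $\gamma<0$ forces $\tau_R<\infty$.

**Proof of Theorem 1(a), and of (b) for nonzero shape.** It suffices to find functions $\hat\gamma,\hat\sigma$ of $L$ and the score such that $\hat\gamma\to\gamma$ and $\hat\sigma\sim a$ for almost every $x$.

Indeed, $z\mapsto(Q(L+z,x)-Q_0)/\hat\sigma$ then converges to $(e^{\gamma z}-1)/\gamma$ in $C^1$ on compact sets, and so does $(e^{\hat\gamma z}-1)/\hat\gamma$. By Scheffé's lemma, $\mathrm{TV}(\nu_x,\mathrm{GPD}(Q_0,\hat\sigma,\hat\gamma))\to0$. This GPD is the same for $X$ and $X'$. So (3) tends to zero by the triangle inequality and dominated convergence.

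For $S_2$, we have $(Q_1-Q_0)/a\to\psi(\gamma):=\int_0^{\log2}e^{\gamma z}dz$. Take $\hat\gamma=L^{-1}\log(Q_1-Q_0)$ and $\hat\sigma=(Q_1-Q_0)/\psi(\hat\gamma)$.

For $S_1$ and $\gamma\ne0$, let $W=Q_0$ if $\tau_R=\infty$, and $W=\tau_R-Q_0$ otherwise. By (4), we can take $\hat\gamma=L^{-1}\log W$ and $\hat\sigma=|\hat\gamma|W$. ∎

## Appendix B: Upper bounds in tame models

### B.1 Facts about tame functions

We use the following results (van den Dries, 1998; van den Dries and Miller, 1996, Section 4; Speissegger, 1999, for antiderivatives).

- **(T1)** Sets and functions defined from tame ones by first-order formulas are tame. This includes derivatives, limits and suprema. A tame family of nonempty sets has a tame choice function. Antiderivatives of continuous tame functions of one variable are tame.
- **(T2)** For each $r$, a tame function on a half-line is eventually $C^r$, and eventually constant or strictly monotone. In particular it has a limit in $[-\infty,\infty]$.
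- **(T3)** A tame function on an open set is $C^r$, and of locally constant sign in $\{-,0,+\}$, outside a nowhere dense tame set. A tame subset of $\mathbb R^n$ is nowhere dense exactly when its dimension is less than $n$, and it is then null. For nonempty tame $W$, $\dim(\overline W\setminus W)<\dim W$.
- **(T4)** In a tame family of subsets of $\mathbb R$, the number of components is bounded. In a tame family of functions of one variable, the number of intervals of monotonicity is bounded.

**Lemma B.1.** *Let $f$ be tame and $s\to\infty$.*

*(i) If $f>0$, then $sf'/f$ and $\log f/\log s$ have the same limit. If this limit is finite, $f$ is regularly varying.*

*(ii) If $f=o(s^{1-j})$ for an integer $j\ge0$, then $f'=o(s^{-j})$.*

*(iii) If $f=O(s^2)$, then $s^kf^{(k)}=O(1+|f|)$ for every $k$.*

*Proof.* Part (i) is l'Hôpital's rule together with (T2). If (ii) failed, then $|f'|\ge cs^{-j}$ eventually, and integration would contradict $f=o(s^{1-j})$.

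For (iii) with $k=1$, apply (i) to $|f|$ if $f$ is unbounded, and (ii) to $f-\lim f$ otherwise. Then iterate with $sf'$ in place of $f$. ∎

**Lemma B.2.** *Let $f$ be tame on $(t_0,\infty)\times\mathcal X$ and let $r\ge1$. There is a relatively closed null set $N\subset\mathcal X$ with the following properties.*

*(i) Each $x\notin N$ lies in an open box $V$ such that, on $(t_1,\infty)\times V$ for some $t_1$, the function $f$ is $C^r$, and $f$ and its first partial derivatives have constant signs.*

*(ii) For every compact $K\subset\mathcal X\setminus N$, there is a finite set $K_0\subset\mathcal X\setminus N$ such that*

$$\min_{K_0}f(t,\cdot)\le f(t,x)\le\max_{K_0}f(t,\cdot)\qquad\text{for all }x\in K\text{ and all large }t.$$

*Both properties persist when $N$ is replaced by a larger relatively closed null set.*

*Proof.* Let $W$ consist of the points $(1/t,x)$, with $t>\max(t_0,1)$, such that the smoothness or sign condition fails in every neighbourhood of $(t,x)$. By (T3), $\dim W\le d$. Hence $N=\{x\in\mathcal X:(0,x)\in\overline W\}$ has dimension less than $d$. Each $x\notin N$ has a set $(t_1,\infty)\times V$ free of such failures. This set is connected, which gives (i).

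On it, $f$ is monotone in each coordinate of $x$, in a direction that does not depend on $t$. Its extremes over a closed sub-box are therefore attained at fixed vertices. Cover $K$ by finitely many such sub-boxes disjoint from $N$ to get (ii). ∎

Below, $N$ is the union of the exceptional sets of the finitely many functions to which we apply this lemma. The set $K$ is any trimming set disjoint from $N$. Since $\mathcal X\setminus N$ is open and has probability one, $P(X\in K)$ can be taken arbitrarily near one.

### B.2 Tame tails meet tangentially

Let $A(t,x)$ be tame, with $A(t,x)\to\infty$ as $t\to\infty$ for every $x$. By Lemma B.2, on a neighbourhood of $K$ this convergence is uniform, and $A$ is $C^{m+2}$ with $A_t>0$ for large $t$. For $x,x'\in K$, define $\phi=\phi_{x,x'}$ for large arguments by

$$A(t,x')=\phi(A(t,x)).$$

**Lemma B.3.** *For a suitable $N$ and every $\varepsilon>0$, there is $\delta>0$ such that the following holds. If $x,x'\in K$, $s>1/\delta$ and $|\phi(s)-s|<\delta s$, then*

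$$|\phi'(s)-1|+\sum_{j=2}^ms^{j-1}|\phi^{(j)}(s)|<\varepsilon.$$

The proof combines Osgood's criterion for blow-up of differential equations with the finite length of bounded tame curves. The latter device is familiar from gradient inequalities (Kurdyka, 1998).

*Proof.* Let $v_i(s,x)=\partial_{x_i}A(t,x)$, where $t$ is the largest solution of $A(t,x)=s$. Apply Lemma B.2 to $\partial_s^kv_i$ for $0\le k\le m$, setting these functions to zero where they are undefined.

*Step 1: for $x\notin N$, the function $f=|v_i(\cdot,x)|$ satisfies $\int^\infty ds/(1+f)=\infty$.*

We may assume $f\to\infty$. By Lemma B.2(i), there are $\rho>0$ and a signed coordinate vector $e=\pm e_i$ such that $|v_i(s,x+re)|\ge f(s)$ for $0\le r\le\rho$ and large $s$. For large $t$, the function $\alpha(r)=A(t,x+re)$ therefore satisfies $|\alpha'|\ge f(\alpha)>0$. Hence

$$\rho\le\int_0^\rho\frac{|\alpha'(r)|}{f(\alpha(r))}\,dr\le\int_{\min\alpha}^\infty\frac{ds}{f(s)}.$$

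Since $\min\alpha\to\infty$ as $t\to\infty$, the integral diverges.

*Step 2: a uniform bound.*

Step 1 and (T2) give $v_i(s,x)=O(s^2)$ for each $x\notin N$. By Lemmas B.1(iii) and B.2(ii), there is a finite set $K_0\subset\mathcal X\setminus N$ such that $G(s)=1+\max_i\max_{K_0}|v_i(s,\cdot)|$ satisfies

$$\sup_{x\in K}|\partial_s^kv_i(s,x)|=O(s^{-k}G(s))\quad(0\le k\le m),\qquad\int^\infty\frac{ds}{G(s)}=\infty.\tag{5}$$

The integral diverges because, by (T2), the maximum is eventually attained by one fixed term.

*Step 3: differentiation along a curve.*

Suppose the lemma fails for some $\varepsilon$. By (T1), choose a violating triple $(s,x,x')$ as a tame function of $\delta$. By (T2), we can use $s$ as the parameter. This gives tame curves $x(s),x'(s)\in K$ and $U(s)\to\infty$, smooth enough for large $s$, with

$$A(U(s),x(s))=s,\qquad A(U(s),x'(s))=s+o(s).$$

Let $y$ be either of the curves $x,x'$, and put $b_j(s)=\partial_w^jA(U(w),y(s))\big|_{w=s}$. We claim that

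$$b_j(s)=(d/ds)^js+o(s^{1-j}),\qquad0\le j\le m.\tag{6}$$

This holds for $j=0$. Writing a dot for $d/ds$, Lemma B.1(ii) gives $\dot b_0\to1$, so $\int^\infty ds/G(b_0(s))=\infty$. On the other hand, $|\dot y|$ is integrable, because the coordinates of $y$ are bounded and eventually monotone. The tame function $|\dot y|\,G(b_0)$ has a limit, and that limit must therefore be zero.

Suppose (6) holds up to some $j<m$. The chain rule gives

$$\dot b_j=b_{j+1}+\sum_i\dot y_i\;\partial_w^j\Big[v_i\big(A(U(w),y(s)),y(s)\big)\Big]_{w=s}.$$

For $j=0$, the factor multiplying $\dot y_i$ is $O(G(b_0))$. For $j\ge1$, it is a finite sum of terms $\partial_s^kv_i(b_0,y)\,b_{j_1}\cdots b_{j_k}$ with $j_1+\dots+j_k=j$. By (5) and the induction hypothesis, each term is $O(s^{-k}G(b_0)\,s^{k-j})$. In both cases $b_{j+1}=\dot b_j+o(s^{-j})$, and Lemma B.1(ii) yields (6) for $j+1$.

Now consider the maps $\alpha_s(w)=A(U(sw),x(s))/s$ and $\beta_s(w)=A(U(sw),x'(s))/s$. By (6), their derivatives up to order $m$ at $w=1$ converge to those of the identity. Since $\alpha_s(1)=1$, the same holds for $\beta_s\circ\alpha_s^{-1}$, which is $w\mapsto\phi(sw)/s$. This contradicts the choice of the triples. ∎

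### B.3 From tangency to balance

We may assume $\tau_R=\infty$. Otherwise replace $T$ by $1/(\tau_R-T)$. This preserves tameness, $\Delta$ and the level sets of $S_m$. By l'Hôpital's rule, Assumption 3 then holds with $-\gamma$ in place of $\gamma$. Put $\ell(t,x)=-\log p(t\mid x)$.

**Lemma B.4.** *For every $x$, $\ell(t,x)\to\infty$. Uniformly on $K$, we have $\ell_t\asymp H_t$ and $\ell\asymp H$ for large $t$, and $Q(L,x)\to\infty$.*

*Proof.* Fix $x$, and note that $\gamma\ge0$. Since $\ell(Q(L,x),x)=L+\log a(L)$, the relations (4) give $\ell/H\to1+\gamma$ and $(\log t)/H\to\gamma$. The tame function $b=\partial_t(1/\ell_t)$ has a limit. Two applications of l'Hôpital's rule show that

$$\lim b=\lim\frac1{t\,\ell_t}=\lim\frac{\log t}{\ell}=\frac{\gamma}{1+\gamma}\in[0,1).$$

By Lemma B.2, there are $t_1$ and $c>0$ such that $\ell$ is $C^2$, $\ell_t>0$ and $-1\le b\le1-c$ on $[t_1,\infty)\times K$.

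Now $\partial_t(p/\ell_t)=-(1-b)p$. Also $p/\ell_t\to0$, since otherwise $\ell_t=O(p)$ would be integrable. Integrating gives $ce^{-H}\le p/\ell_t\le2e^{-H}$, that is, $H_t\asymp\ell_t$.

The same inequality shows that $H(t,\cdot)$ is bounded on $K$ for each $t\ge t_1$, so $Q\to\infty$ uniformly. Finally, integrate $H_t\asymp\ell_t$ from $t_1$ and use that $\ell\to\infty$ uniformly on $K$. ∎

For $x,x'\in K$ and $z\ge0$, put $t_z=Q(L+z,x)$ and $D(z)=\ell(t_z,x')-\ell(t_z,x)$. Let $M=L^{1-1/(2m)}$.

**Lemma B.5.** *Let $g$ be as in Theorem 2(a). For a suitable $N$, there is $\eta(L)\to0$ such that, for all $x,x'\in K$ with $S_m(x)=S_m(x')$,*

$$|D(z)|\le\eta(L)\,(1+z)^m\,g(L)^{1-m},\qquad0\le z\le M.$$

*Proof.* We may replace $g$ by $\max(g,L)$, which eventually equals one of the two functions. Divergence of the integral and (T2) then give $L\le g(L)\le L^{1+o(1)}$, so $g$ is regularly varying.

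Let $\Gamma$ be a tame function on $\mathbb R$ with $\Gamma'=1/g$ for large arguments. Then $\Gamma\to\infty$, and we apply Lemma B.3 to $A=\Gamma(\ell)$. All estimates below are uniform over the pairs $x,x'$ in the statement and over $z\in[0,M]$.

*Step 1: $D$ is close to a polynomial.*

Let $u=\tau(x)=\tau(x')$, $s_0=A(u,x)$ and $g_0=g(\ell(u,x))$. By Lemma B.4, $\ell(u,x)\asymp\ell(u,x')\asymp L$, so $g_0\asymp g(L)$. Since $\Gamma'(v)\le1/v$, we have $\phi(s_0)-s_0=O(1)$, while $s_0\to\infty$.

As long as $\phi(s)-s$ remains bounded, Lemma B.3 gives $|\phi'(s)-1|<1/2$. By continuity, it remains bounded on $[s_0,s_0+1]$. On that interval, therefore, $\phi'\to1$ and $\phi^{(j)}\to0$ for $2\le j\le m$.

From $\phi'(s_0)=A_t(u,x')/A_t(u,x)\to1$ we get $\ell_t(u,x')\asymp\ell_t(u,x)$. Since $p\asymp\ell_te^{-H}$ and both units have $H=L$ at $u$, it follows that $D(0)=O(1)$.

Define

$$w(z)=g_0\,[A(t_z,x)-s_0],\qquad F(w)=g_0\,[\phi(s_0+w/g_0)-s_0-w/g_0].$$

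Lemma B.4 gives $\frac{d}{dz}\ell(t_z,x)\asymp1$. As $M=o(L)$, this implies $w'\asymp1$ and $w/g_0\le1$. Consequently,

$$F^{(j)}=o(g_0^{1-j})\quad(1\le j\le m),\qquad F(w(z))=\int_{\ell(t_z,x)}^{\ell(t_z,x)+D(z)}\frac{g_0}{g(v)}\,dv.$$

Thus $F(0)=O(1)$ and $F(w(z))=o(L)$. Regular variation of $g$ now gives first $D(z)=o(L)$, and then

$$D(z)=(1+o(1))\,F(w(z))=D(0)+o(1+z).\tag{7}$$

*Step 2: the quantile constraints.*

Put $z_j=j\log2$. Equality of the scores means that $\int_{z_j}^\infty(e^{-D(z)}-1)e^{-z}dz=0$ for $0\le j<m$. The part of this integral beyond $M$ equals $e^{L-H(t_M,x')}-e^{-M}$. By Lemma B.4 and (7),

$$H(t_M,x')-L\asymp\ell(t_M,x')-\ell(u,x')=\ell(t_M,x)-\ell(u,x)+o(M)\asymp M.$$

Hence, for some $c>0$,

$$\int_{z_j}^M(e^{-D(z)}-1)e^{-z}\,dz=O(e^{-cM}),\qquad0\le j<m.\tag{8}$$

With (7) and dominated convergence, the case $j=0$ gives $D(0)\to0$. So $D(z)=o(1+z)$.

*Step 3: the polynomial is small.*

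Let $P$ be the Taylor polynomial of $F$ at zero of degree $m-1$, and let $\|P\|$ be its largest absolute coefficient. Put

$$\rho=\sup_{[0,w(M)]}|F^{(m)}|+e^{-cM}=o(g(L)^{1-m}).$$

Then $|F(w)-P(w)|\le\rho w^m$. By (7), it suffices to prove $\|P\|=O(\rho)$.

Suppose not. Along some sequence of levels and pairs, $\rho/\|P\|\to0$ and $P/\|P\|\to P_\infty\ne0$. By the Arzelà–Ascoli theorem, we may also assume that $w$ converges locally uniformly to a strictly increasing function $w_\infty$.

Then $(e^{-D}-1)/\|P\|\to-P_\infty\circ w_\infty$ pointwise, with the bound $C(1+z)^me^{z/2}$ on $[0,M]$. Dividing (8) by $\|P\|$ gives

$$\int_{z_j}^\infty P_\infty(w_\infty(z))\,e^{-z}\,dz=0,\qquad0\le j<m.$$

So $P_\infty\circ w_\infty$ vanishes somewhere in each of the $m$ intervals $(z_0,z_1),\dots,(z_{m-1},\infty)$. A nonzero polynomial of degree at most $m-1$ cannot have $m$ zeros. ∎

**Proof of Theorem 2(a).** The bias $B_S(t,s)$ is at most the oscillation of $\ell(t,\cdot)$ over $\{x\in K:S(x)=s\}$. For $z\le M$, Lemma B.5 therefore gives

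$$B_{S_m}\big(Q(L+z,x),S_m(x)\big)\le2\eta(L)(1+z)^mg(L)^{1-m}.$$

For $z>M$, use $B_{S_m}\le1\le z^mL^{1/2-m}$, and note that $L^{1/2-m}=o(g(L)^{1-m})$. Substitute $z=hZ$ and take expectations. ∎

**Proof of Theorem 1(b) for tame models.** Apply Lemma B.5 with $m=1$ and $g(L)=L$. For $x,x'\in K$ with equal thresholds,

$$\mathrm{TV}(\nu_x,\nu_{x'})=\int_0^\infty(1-e^{-D(z)})_+\,e^{-z}\,dz\le2\eta(L)+e^{-M}.$$

By (3), $\limsup\Delta(S_1;L,1)\le2P(X\notin K)$, which is arbitrarily small. ∎

## Appendix C: Lower bounds

### C.1 A tame score cannot separate all units

**Lemma C.1.** *Let $\mathcal S$ be a tame family of $m$-dimensional scores with $m<d$, and let $\mathcal C\subset\mathcal X$ be a closed cube. There is $c_0>0$ with the following property. For each $S\in\mathcal S$, there are an open cube $V\subset\mathcal C$ of volume at least $c_0$ and a $C^1$ diffeomorphism $\Psi$ from $V$ onto a subset of $\mathcal C$ such that, on $V$,*

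$$S\circ\Psi=S,\qquad|\Psi(x)-x|\ge c_0,\qquad\det D\Psi\ge1/2.$$

*Proof.* By (T1), choose unit vectors $\xi_\lambda(x)$, tame in $(\lambda,x)$, with $DS_\lambda(x)\xi_\lambda(x)=0$ wherever $S_\lambda$ is differentiable. By (T4), each component of $\xi_\lambda$ has uniformly bounded variation on every line parallel to an axis. Hence $\int_{\mathcal C}\|D\xi_\lambda\|$ is bounded uniformly in $\lambda$.

Let $W_\lambda\subset\mathcal C$ consist of the boundary of $\mathcal C$, the points near which $S_\lambda$ or $\xi_\lambda$ is not $C^1$, and the points where $\|D\xi_\lambda\|>J$. By (T3) and Markov's inequality, we can fix $J$ so that every $W_\lambda$ has at most half the volume of $\mathcal C$.

We next use a standard tube estimate (compare Yomdin and Comte, 2004). For $r\le1$, form $W_\lambda+[-r,r]^d$ by thickening one coordinate at a time. The intermediate sets form a tame family, so they meet each line parallel to an axis in a bounded number of intervals. Each step therefore adds volume $O(r)$. Thus, for some $r>0$ independent of $\lambda$, there is a cube $x_\lambda+[-r,r]^d\subset\mathcal C$ disjoint from $W_\lambda$.

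Let $V=x_\lambda+(-r/2,r/2)^d$, and let $\Psi$ be the flow of $\xi_\lambda$ for time $\delta=\min\{r/4,1/(2dJ)\}$. The flow preserves $S_\lambda$, and its Jacobian is at least $e^{-dJ\delta}\ge1/2$. It moves each point by at least $\delta-J\delta^2/2\ge\delta/2$. ∎

Write $D_{x,x'}(t)=\log p(t\mid x)-\log p(t\mid x')$. In both models below, $p(t\mid\cdot)$ is bounded and bounded away from zero for each $t>t_0$. Moreover, for large $L$, all thresholds exceed $t_0$. We assume these two facts in the next lemma.

**Lemma C.2.** *Let $X$ be uniform on a bounded set containing $\mathcal C$, and let $\mathcal S,c_0$ be as in Lemma C.1. Fix $L,h$ and a measurable real function $\chi$. Suppose that*

$$\mathbb E\min\big\{1,\,|D_{x,x'}(Q(L+hZ,x''))|\big\}\ge\beta\tag{9}$$

*whenever $|x-x'|\ge c_0$ and $\chi(x)\le\chi(x'')$. Then $\Delta(S;L,h)\ge c\beta$ for all $S\in\mathcal S$, with $c>0$ independent of $L$, $h$ and $\chi$.*

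*Proof.* Let $\kappa_s$ be a conditional law of $X$ given $S=s$, defined for every $s$. With $s=S(x)$ and $T''=Q(L+hZ,x'')$, put

$$f(x)=\frac12\int\mathbb E\left|\frac{p(T''\mid x)}{p(T''\mid s)}-1\right|\kappa_s(dx''),\qquad\pi(x)=\kappa_s\{x'':\chi(x'')\ge\chi(x)\}.$$

By Fubini's theorem, $\Delta(S;L,h)=\mathbb Ef(X)$. For $a,b>0$,

$$|a-1|+|b-1|\ge1-e^{-|\log(a/b)|}\ge\tfrac12\min\{1,|\log(a/b)|\}.$$

Since $x$ and $\Psi(x)$ have the same score, (9) gives $f(x)+f(\Psi(x))\ge\beta\pi(x)/4$ on $V$. Integrating and using the Jacobian bound yields

$$3\,\Delta(S;L,h)\ge\tfrac\beta4\,\mathbb E[1_V(X)\pi(X)].$$

Let $X''$ be a conditionally independent copy of $X$ given $S$. By exchangeability and Jensen's inequality,

$$\mathbb E[1_V(X)\pi(X)]\ge\tfrac12P(X\in V,\,X''\in V)\ge\tfrac12P(X\in V)^2.\qquad∎$$

### C.2 Proof of Theorem 1(c)

Put $e(t)=(\cos\log t,\sin\log t)$ and $e^\perp(t)=(-\sin\log t,\cos\log t)$. In model (2),

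$$H_t=1+x\cdot(e+e^\perp)\in[1/2,3/2],\qquad H_{tt}=O(1/t).$$

So Assumptions 2 and 3 hold, with $\gamma=0$. Let $\delta=x'-x$ satisfy $|\delta|\ge c_0$, and let $u=\tau(x'')\ge4L/5$. Since $-\log p=H-\log H_t$, on $I=[u,u+1]$ we have

$$D_{x,x'}(t)=u\,\delta\cdot e(u)+O(1),\qquad D_{x,x'}'(t)=\delta\cdot\big(e(u)+e^\perp(u)\big)+O(1/u).$$

Take $L$ large. If $|\delta\cdot e(u)|\ge|\delta|/4$, then $|D_{x,x'}|\ge1$ on $I$. Otherwise $|\delta\cdot e^\perp(u)|\ge3|\delta|/4$, so $|D_{x,x'}'|\ge c_0/4$ on $I$. In that case $|D_{x,x'}|\ge c_0/16$ on at least half of $I$.

The density of $Q(L+Z,x'')$ on $I$ is at least $e^{-3/2}/2$. Hence (9) holds with $h=1$, $\chi=0$ and a constant $\beta>0$. Apply Lemma C.2. ∎

### C.3 Proofs of Theorem 2(b) and Corollary 1

Let $\Gamma$ be tame, with $\Gamma(L)\to\infty$ and $\Gamma(L)=O(L^{1/2})$. By Lemma B.1, $\Gamma$ is regularly varying, $L\Gamma'=O(\Gamma)$, and $\Gamma'$ is regularly varying with index in $[-1,-1/2]$. In particular $\Gamma'$ eventually decreases to zero. The inverse $\Lambda=\Gamma^{-1}$ satisfies $\Lambda'\to\infty$ and $(1/\Lambda')'\to0$.

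Let $X=(X_0,\dots,X_m)$ be uniform on $(0,1)^{m+1}$. For a large $t_0$, define

$$H(t,x)=\Lambda(y(t,x)),\qquad y(t,x)=t+\sum_{j=0}^mx_jt^{-j},\qquad t\ge t_0,\tag{10}$$

and spread the remaining probability uniformly over $(t_0-1,t_0)$. Since $y_t\to1$ and $y_{tt}\to0$, we have $\partial_t(1/H_t)\to0$. So the model is tame, with $\gamma=0$. Because $H$ is tame, the scores $S_m$ form a tame family.

**Lemma C.3.** *Fix $c_0>0$. In model (10), for all large $L$ and all $h\ge1$, condition (9) holds with $L_1=L+h$, $\chi=Q(L_1,\cdot)$ and*

$$\beta=c\,\min\big\{1,\ h^m\,\Gamma'(L_1)^{m-1}\,\Gamma(L_1)^{-2m}\big\}.$$

*Proof.* Let $k=\max(h,k_0)$, where the constant $k_0$ is chosen below. Take $L\ge k_0$, so that $k\le L_1$. Let $I=[Q(L_1,x''),Q(L_1+k,x'')]$, with left endpoint $u$. Since $y(Q(v,x''),x'')=\Gamma(v)$,

$$u\asymp\Gamma(L_1),\qquad|I|\asymp k\,\Gamma'(L_1)=O(u),$$

with constants independent of $k_0$. The interval $I$ corresponds to $Z\in[1,1+k/h]\subseteq[1,1+k_0]$. Hence $Q(L+hZ,x'')$ has density at least $ce^{-k_0}/|I|$ on $I$.

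Let $\delta=x'-x$ and $r(t)=y(t,x')-y(t,x)$. Then

$$r(uv)=v^{-m}P(v),\qquad P(v)=\sum_{j=0}^m\delta_ju^{-j}v^{m-j},$$

and $\|P\|\ge cu^{-m}$ in the largest-coefficient norm. The polynomial $\tilde P(\omega)=P(1+\omega|I|/u)$ therefore has $\|\tilde P\|\ge c|I|^mu^{-2m}$. Also $|r'|\le C\|\tilde P\|/|I|$ on $I$.

Any subset of $[0,1]$ of measure at least $1/2$ contains $m+1$ points separated by a constant depending only on $m$. By Lagrange interpolation, $|\tilde P|\ge c\|\tilde P\|$ on at least half of $[0,1]$. So, on at least half of $I$,

$$|r|\ge c\,|I|^mu^{-2m},\qquad|r'|\le\frac{C|r|}{|I|}\le\frac{C'|r|}{k_0\,\Gamma'(L_1)},\tag{11}$$

with $C'$ independent of $k_0$.

Next, $-\log p=\ell_0(y)-\log y_t$, where $\ell_0=\Lambda-\log\Lambda'$. For large arguments, $\ell_0'=\Lambda'\,(1+(1/\Lambda')')\ge\Lambda'/2$ and $y_t\ge1/2$. Therefore

$$|D_{x,x'}(t)|\ge\tfrac12|H(t,x')-H(t,x)|-2|r'(t)|.$$

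Let $t\in I$ satisfy (11). If $|H(t,x')-H(t,x)|\ge1$, then $|D_{x,x'}(t)|\ge1/4$, because $r'\to0$ uniformly.

Otherwise both values of $H$ exceed $L_1-1$, because $\chi(x)\le\chi(x'')$ gives $H(t,x)\ge L_1$. The mean value theorem then yields $|H(t,x')-H(t,x)|\ge|r|/(2\Gamma'(L_1))$. Taking $k_0\ge16C'$, we obtain

$$|D_{x,x'}(t)|\ge\frac{|r|}{8\,\Gamma'(L_1)}\ge c\,h^m\,\Gamma'(L_1)^{m-1}\,\Gamma(L_1)^{-2m}.$$

Together with the density bound on $I$, this proves (9). ∎

**Proof of Theorem 2(b).** Replace $g$ by $\min(g,L^{1+1/m})$. This preserves convergence of the integral and strengthens the claim. Eventually $L\le g\le L^{3/2}$, so $g$ is regularly varying. Take

$$\Gamma(L)=\Big(\int_L^\infty\frac{dv}{g(v)}\Big)^{-(m-1)/(m+1)}.$$

This function is tame, tends to infinity and is $O(L^{1/2})$. Differentiation gives

$$(\Gamma')^{m-1}\,\Gamma^{-2m}=\Big(\frac{m-1}{m+1}\Big)^{m-1}g^{1-m}.$$

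Every trimming set contains a cube. So Lemmas C.2 and C.3 give

$$\Delta_K(S;L,h)\ge c\min\{1,h^mg(L+h)^{1-m}\}\qquad\text{for all }S\in\mathcal S.$$

If $h\le L$, then $g(L+h)\asymp g(L)$. If $h>L$, then $h^mg(L+h)^{1-m}\ge h^m(2h)^{1/m-m}$, which is bounded below. ∎

**Proof of Corollary 1.** For $m\ge2$, apply Theorem 2 with $g=h^{m/(m-1)}$. For $m=1$ and bounded $h$, use Theorem 2(a) with $g(L)=L$. For $m=1$ and $h\to\infty$, take $\Gamma(L)=\min(h(L),L)^{1/2}$ in (10). Then $h\,\Gamma(L+h)^{-2}$ is bounded below, and Lemmas C.2 and C.3 apply. ∎

**Proof of Remark 1.** Take $\Gamma(L)=L^a$ in (10), with $a>0$ small. For $h\le L$, the lower bound is $c\min\{1,h^mL^{1-m-(m+1)a}\}$. This is bounded below at $h=L^{1-1/m+\varepsilon}$ when $(m+1)a\le m\varepsilon\le1$.

The conditional hazards of $\tilde T=T^{1/a}$ tend to one. For $\gamma\ne0$, the treatment $(e^{\gamma\tilde T}-1)/\gamma$ therefore satisfies Assumption 3 with index $\gamma$, and it has the same bias. ∎

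### C.4 Proof of Proposition 1

By Lemma C.1, $S$ is not injective on any set of full measure. So there is a smallest index $j$ such that $X_j$ is not almost surely a function of $S$. For almost every $s$, the coordinates $X_1,\dots,X_{j-1}$ are constant given $S=s$. Let $b(s)$ be the conditional essential infimum of $X_j$. Then $b(S)\le\mathbb E[X_j\mid S]$, with strict inequality with positive probability.

Suppose $x,x'$ share their first $j-1$ coordinates, with $x_j\ge b(s)+2\varepsilon$ and $x_j'\le b(s)+\varepsilon$. Uniformly over such pairs, $H(t,x)-H(t,x')\to\infty$ and $H_t(t,x)/H_t(t,x')\to1$. Hence $p(t\mid x)/p(t\mid x')\to0$ uniformly.

By Bayes' formula, the law of $X_j$ given $T=t$ and $S=s$ concentrates at $b(s)$. The claim follows with $\beta=1+b$. ∎
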